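# A Sharp Limit to Data-Dependent Undersmoothing with Equally Spaced Regression Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kang (2017) proposes the interval spanned by the conventional confidence intervals for a range of series terms, and shows that it is valid when the largest model is undersmoothed. This paper determines how far that requirement can be relaxed for least squares splines of order $m\ge2$ with equally spaced knots. The setting is pointwise inference at an interior value of a scalar regressor, with a diverging number of knots and standard conditions on the design and errors. The limit is governed by $N=2\lfloor 3m/2\rfloor$. One polynomial of degree $N$ biases all the estimates in the same direction. Its coverage tends to zero whenever the largest number of knots is $o(n^{1/(2N+1)})$, however wide the search. The bound is attained at every interior point except possibly the midpoint. There, a sufficiently wide search is uniformly valid over Hölder balls if and only if it meets the undersmoothing condition of a spline of order $N$. At irrational points a narrow search has order exactly $2m$, and for linear splines the order jumps from four to six when the ratio of the largest to the smallest number of knots passes the golden ratio.

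*Keywords:* Regression splines, Pointwise confidence interval, Specification search, Undersmoothing, Lower bound.

*JEL classification:* C12, C14.

## 1 Introduction

Suppose that a random sample satisfies
$$y_i=g_0(x_i)+\varepsilon_i,\qquad E(\varepsilon_i|x_i)=0,\qquad x_i\in[0,1],\tag{1.1}$$
and that the object of interest is $\theta_0=g_0(x)$. A researcher fits a spline of order $m$ on $K$ equal cells for each $K$ in a set $\mathcal K_n=\{\underline K,\dots,\bar K\}$, and obtains estimates $\widehat\theta_K$ with standard errors $s_K$. Motivated by the infimum of the t-statistics, Kang (2017, equations (5.1) and (5.2)) summarizes these results by
$$CI(c)=\Big[\min_{K\in\mathcal K_n}(\widehat\theta_K-cs_K),\ \max_{K\in\mathcal K_n}(\widehat\theta_K+cs_K)\Big].\tag{1.2}$$
The asymptotic coverage is at least $2\Phi(c)-1$ if one of the models has negligible bias. For a function of smoothness $p$, Kang's sufficient condition for this is
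$$\bar K^{2(p\wedge m)+1}/n\to\infty.\tag{1.3}$$

Condition (1.3) would also justify using $\bar K$ alone, so it gives no credit to the search. Yet (1.2) does not need an unbiased model. It is enough that one model is biased upward and another downward. Changing $K$ moves the knots relative to $x$, which can change the sign of the bias. How much undersmoothing can this replace?

I show that the order $m$ in (1.3) can be raised to
$$N=2\lfloor 3m/2\rfloor=\begin{cases}3m,&m\text{ even},\\3m-1,&m\text{ odd},\end{cases}$$
and no further. Under the regularity conditions of Section 2, which include $\underline K\to\infty$, there are three main results.

First, I give a lower bound. When $g_0(t)=(t-x)^N$, all the biases have the same sign. If $\bar K=o(n^{1/(2N+1)})$, coverage tends to zero for every range of $K$ and every bounded critical value. The same function limits every convex average of the estimates, with weights depending on the design, to the rate $n^{-N/(2N+1)}$.

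Second, both bounds are attained when $x\ne1/2$ and $\bar K/\underline K$ exceeds a constant that depends only on $m$. The interval (1.2), without modification, is then uniformly valid exactly when $\bar K^{2(p\wedge N)+1}/n\to\infty$. It also contains a computable valid interval of length $O_p(\sqrt{\bar K/n})$.

Third, the width of the range matters. At irrational $x$, a narrow range gives order exactly $2m$. For linear and quadratic splines I find the exact ratio $\bar K/\underline K$ at which the order rises to $N$. The table shows the rate that $\bar K$ must exceed when $x$ is irrational and $p\ge N$.

| Spline | Condition (1.3) | Narrow range | Wide range | Ratio that makes the range wide |
|---|---|---|---|---|
| Linear | $n^{1/5}$ | $n^{1/9}$ | $n^{1/13}$ | above $(1+\sqrt5)/2$ (sharp) |
| Quadratic | $n^{1/7}$ | $n^{1/13}$ | $n^{1/17}$ | above $\sqrt{154/139}$ (sharp) |
| Cubic | $n^{1/9}$ | $n^{1/17}$ | $n^{1/25}$ | $4.1$ (sufficient) |

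### 1.1 Related literature

Pointwise inference with one undersmoothed series estimator is developed in Huang (2003) and Belloni, Chernozhukov, Chetverikov, and Kato (2015). Kang (2021), the published successor of Kang (2017), uses the supremum of the t-statistics, as Armstrong and Kolesár (2018) do for bandwidths. It still requires the selected model to be undersmoothed. Cattaneo, Farrell, and Feng (2020) avoid undersmoothing by estimating the bias with a second basis of higher order. Chen, Christensen, and Kankanala (2025) construct adaptive bands under a self-similarity condition. The question here is what can be obtained from the fits of a fixed order alone. Convex hulls of estimates also appear in Kuchibhotla, Balakrishnan, and Wasserman (2024), who use independent subsamples.

The leading bias of a spline is a Bernoulli polynomial in the position of $x$ between the knots (Barrow and Smith (1978), Zhou, Shen, and Wolfe (1998)). The Fourier calculation used below is classical. See Schoenberg (1973), Blu and Unser (1999), and Schwarz and Krivobokova (2016). It is also known that averaging can double the order of a projection. Examples are the local averaging of Bramble and Schatz (1977), the shifted histograms of Scott (1985), and the forests of Arlot and Genuer (2014). The order $2m$ below is an instance of that phenomenon. To my knowledge, the results that positive weights can go beyond $2m$, that they stop exactly at $N$, and that the order depends on the width of the range are new.

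Section 2 sets up the model, and Section 3 studies the bias. Section 4 gives the lower bound and its attainment. Section 5 considers the range of $K$, Section 6 treats derivatives, and Section 7 concludes. All proofs are in Appendix A.

### 1.2 Notation

I write $a\wedge b=\min\{a,b\}$, $\Phi$ for the standard normal distribution function, $\zeta$ for the Riemann zeta function, and $\mathrm i=\sqrt{-1}$. The design is $X=(x_1,\dots,x_n)$, and $e_j(t)=(t-x)^j$. For $p>0$, the Hölder ball $\Sigma(p,L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil p\rceil-1$ are bounded by $L$, the last being Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $L$. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ or $K$ and may change from line to line.

## 2 Model framework and estimation

Fix $m\ge2$ and $x\in(0,1)$. Let $\widehat g_K$ be the least squares fit among piecewise polynomials of degree $m-1$ with $m-2$ continuous derivatives and knots at $1/K,\dots,(K-1)/K$. This family, with $m=3$, is used in the simulations of Kang (2017). The spaces are not nested, and I do not use that paper's weak convergence theorem.

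Write $\widehat g_K(t)=\sum_iw_K(t,x_i)y_i$ and $w_{Ki}=w_K(x,x_i)$. The estimate, its heteroskedasticity-robust standard error, and its conditional bias at a regression function $g$ are given by
$$\widehat\theta_K=\widehat g_K(x),\qquad s_K^2=\sum_iw_{Ki}^2\big(y_i-\widehat g_K(x_i)\big)^2,\qquad b_K(g)=\sum_iw_{Ki}g(x_i)-g(x).$$

**Assumption 2.1.** *(Regularity conditions)*

*(i) The pairs $(x_i,\varepsilon_i)$ are i.i.d., and their law does not depend on $n$ or $g_0$.*

*(ii) The density $f$ of $x_i$ is bounded and bounded away from zero on $[0,1]$, and is continuous at $x$.*

*(iii) $E(\varepsilon_i^2|x_i=t)$ is bounded and bounded away from zero, and $\sup_tE(\varepsilon_i^21\{|\varepsilon_i|>M\}|x_i=t)\to0$ as $M\to\infty$.*

**Assumption 2.2.** *(Range of the search) $\mathcal K_n$ is the set of integers between nonrandom integers $\underline K\le\bar K$, where $\underline K\to\infty$ and $\bar K\log n/n\to0$.*

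Call an interval with critical value $c$ *valid at smoothness $p$* if, for every $L<\infty$,
$$\liminf_{n\to\infty}\ \inf_{g_0\in\Sigma(p,L)}P(\theta_0\text{ lies in the interval})\ge2\Phi(c)-1.\tag{2.1}$$
For $c=z_{1-\alpha/2}$ the right side is $1-\alpha$. For general $c$ it is the bound in Corollary 5.1 of Kang (2017) when some model has zero asymptotic bias.

Say that the search has *order $q$* if, for all $p>0$ and $c>0$,
$$CI(c)\text{ is valid at smoothness }p\quad\Longleftrightarrow\quad\bar K^{2(p\wedge q)+1}/n\to\infty.\tag{2.2}$$

## 3 Asymptotic bias

The estimator reproduces polynomials of degree below $m$. To describe the bias for higher degrees, define continuous functions $\mu_j$ of period one by the expansion near $z=0$
$$\sum_{j\ge0}\mu_j(u)\frac{z^j}{j!}=\frac{1+F_m(u,z)}{1+F_{2m}(0,z)},\qquad F_\nu(u,z)=\sum_{k\ne0}\Big(\frac{z}{z+2\pi\mathrm ik}\Big)^{\nu}e^{2\pi\mathrm iku}.\tag{3.1}$$

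**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for $m\le j\le3m$,*
$$\max_{K\in\mathcal K_n}\big|K^jb_K(e_j)-\mu_j(Kx)\big|\xrightarrow{p}0.$$

Thus $K$ affects the bias through the scale $1/K$ and the phase $Kx$ modulo one. Let $U_x$ be the closure of $\{Kx \bmod 1:K\ge1\}$. This is the whole circle if $x$ is irrational, and the multiples of $1/d$ if $x$ has reduced denominator $d$. The next theorem is the source of the number $N$.

**Theorem 3.2.**

1. *$\mu_N$ has no zero.*
2. *There is $\kappa_m>0$ such that, for every $x\in(0,1)\setminus\{1/2\}$ and $m\le j<N$,*
$$\max_{u\in U_x}\mu_j(u)\ge\kappa_m,\qquad\min_{u\in U_x}\mu_j(u)\le-\kappa_m.$$

For even $j<3m$, the function $\mu_j$ is an oscillating term with weight $\binom{j-1}{m-1}$ plus a constant with weight $\binom{j-1}{2m-1}$. The constant first appears at $j=2m$, which is why uniform averaging over phases stops there. It does not catch up with the oscillation until the two weights agree, at $j=3m-1$.

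## 4 Confidence interval

### 4.1 Lower bound

A *convex average* is an estimator $\widehat\theta_\lambda=\sum_{K\in\mathcal K_n}\lambda_K\widehat\theta_K$ whose weights are nonnegative, sum to one, and depend on the data only through $X$.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $g_0(t)=a(t-x)^N$ with $a\ne0$.*

1. *For every $c\ge0$, and with $C$ independent of $a$ and $c$,*
$$P(\theta_0\in CI(c))\le\frac{C(1+c^2)}{a^2}\,\frac{\bar K^{2N+1}}{n}+o(1).$$
2. *There is $\kappa>0$ such that, with probability approaching one, every convex average satisfies*
$$E[(\widehat\theta_\lambda-\theta_0)^2|X]\ge\kappa n^{-2N/(2N+1)}.$$

**Remark 4.1** (Scope of the bound)**.** The ratio $\bar K/\underline K$ may diverge. If $\bar K=o(n^{1/(2N+1)})$, then part 1 and monotonicity in $c$ give zero limiting coverage for every subset of $CI(\widehat c)$ with $\widehat c=O_p(1)$. This includes the set obtained by inverting the infimum t-test, and the post-selection interval $\widehat\theta_{\widehat K}\pm\widehat c\,s_{\widehat K}$ for any rule $\widehat K\in\mathcal K_n$.

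### 4.2 Attaining the bound

For a convex average, define
$$CI_\lambda(c)=\Big[\widehat\theta_\lambda-c\sum_K\lambda_Ks_K,\ \widehat\theta_\lambda+c\sum_K\lambda_Ks_K\Big]\subset CI(c).$$

**Theorem 4.2.** *There is a constant $R_m$, depending only on $m$, with the following property. Suppose that Assumptions 2.1 and 2.2 hold, $x\ne1/2$, and $\bar K/\underline K\ge R_m$.*

1. *With probability approaching one there are convex weights, supported on at most $N-m+1$ integers in $[\bar K/R_m,\bar K]$, such that*
$$\sum_K\lambda_Kb_K(e_j)=0,\qquad j=m,\dots,N-1.\tag{4.1}$$
2. *For these weights and all $p,L>0$,*
$$\sup_{g_0\in\Sigma(p,L)}E[(\widehat\theta_\lambda-\theta_0)^2|X]=O_p\big(\bar K^{-2(p\wedge N)}+\bar K/n\big).$$
3. *If $\bar K^{2(p\wedge N)+1}/n\to\infty$ and $c>0$, then $CI_\lambda(c)$ is valid at smoothness $p$ and has length $O_p(\sqrt{\bar K/n})$.*

**Corollary 4.1.** *Under the conditions of Theorem 4.2, the search has order $N=2\lfloor3m/2\rfloor$.*

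The coefficients in (4.1) are computed from the design, so the weights solve a linear feasibility problem. No derivatives of $f$ are needed. For $CI(c)$ itself the weights are only a device of the proof.

**Remark 4.2** (Length)**.** For $p\le N$, the choice $\bar K\asymp n^{1/(2p+1)}$ in part 2 gives the optimal rate of Stone (1980). At $p=N$ it matches Theorem 4.1.2. The full interval $CI(c)$ can be much longer than $CI_\lambda(c)$, because it also spans the individual biases. For the same reason, the positive results concern the interval (1.2) and not the possibly disconnected union of the individual intervals.

## 5 The range of the number of knots

The general constant $R_m$ obtained in the proof is large. For the splines commonly used, much smaller ratios suffice at irrational points.

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold, $x$ is irrational, and $\bar K/\underline K\to R\in(1,\infty)$.*

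1. *For every such $R$ and every $c>0$, $CI(c)$ is valid at smoothness $p$ if $\bar K^{2(p\wedge2m)+1}/n\to\infty$. There is $R_m'>1$ such that the search has order $2m$ when $R<R_m'$.*
2. *For $m=2$, the order is $4$ if $R<(1+\sqrt5)/2$, and $6$ if $R>(1+\sqrt5)/2$.*
3. *For $m=3$, the order is $6$ if $R<\sqrt{154/139}$, and $8$ if $R>\sqrt{154/139}$.*
4. *For $m=4$, the order is $12$ if $R\ge4.1$.*

Varying the phase therefore doubles the order, and any further gain requires varying the scale. The functions that defeat a narrow search depend on $n$, unlike the function in Theorem 4.1.

**Remark 5.1** (Data-dependent ranges)**.** For fixed $c$, enlarging $\mathcal K_n$ enlarges $CI(c)$. The coverage guarantees therefore pass to a random range that contains a qualifying nonrandom range with probability approaching one, uniformly over the functions considered.

## 6 Extension: derivatives

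Now let $\theta_0=g_0^{(r)}(x)$ and $\widehat\theta_K=\widehat g_K^{(r)}(x)$, where $1\le r\le m-2$. Compute $s_K$ with the weights $w_{Ki}=\partial_t^rw_K(t,x_i)|_{t=x}$. Let $N_r$ be whichever of $3m-1$ and $3m$ has the same parity as $r$.

**Theorem 6.1.** *Under Assumptions 2.1 and 2.2, Theorem 4.1.1 holds for the $r$th derivative with $N_r$ in place of $N$. If also $x\ne1/2$ and $\bar K/\underline K$ exceeds a constant depending only on $m$ and $r$, then (2.2) holds with $q=N_r$ for all $p>r$ and $c>0$.*

## 7 Conclusion

For pointwise inference with equally spaced knots, a specification search can do the work of a spline of roughly three times the order, and a single polynomial shows that it can do no more. The results are asymptotic and concern an interior value of a scalar regressor. I have not determined the order at $x=1/2$, the order exactly at the critical ratios, or the critical ratios for $m\ge4$.

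## A Proofs

I use the following result of Demko, Moss, and Smith (1984). Let $\Gamma$ be a finite or infinite symmetric matrix with $\Gamma_{kl}=0$ for $|k-l|\ge m$ and spectrum in $[a,b]\subset(0,\infty)$. Then $|(\Gamma^{-1})_{kl}|\le Ce^{-\kappa|k-l|}$, where $C$ and $\kappa$ depend only on $m$, $a$, and $b$.

### A.1 Proof of Theorem 3.1

The theorem is part (d) of the next lemma. Parts (a)–(c) are standard. Let $\sigma_K^2=\mathrm{Var}(\widehat\theta_K|X)$.

**Lemma 1.** *There are events $E_n$, determined by $X$, with $P(E_n)\to1$, on which the following hold for large $n$ and all $K\in\mathcal K_n$.*

*(a) Each of the $K$ cells contains at most $Cn/K$ design points.*

*(b) The function $w_K(t,\cdot)$ extends to a compactly supported Lipschitz function on $\mathbb R$, and for $t\in[0,1]$,*
$$|w_K(t,s)|+K^{-1}|\partial_sw_K(t,s)|\le C(K/n)e^{-\kappa K|t-s|}.$$

*(c) $\kappa K/n\le\sigma_K^2\le CK/n$.*

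*(d) $|K^jb_K(e_j)-\mu_j(Kx)|\le\delta_n$ for $m\le j\le3m$, where $\delta_n\to0$ is nonrandom.*

*Proof.* Let $\varphi$ be the cardinal B-spline of order $m$, supported on $[0,m]$. Put $B(t)=(\varphi(Kt-k))_{k=1-m}^{K-1}$ and $\widehat\Gamma=(K/n)\sum_iB(x_i)B(x_i)'$. Then
$$w_K(t,s)=(K/n)B(t)'\widehat\Gamma^{-1}B(s).$$
Consider the cell moments
$$\frac Kn\sum_i1\{l\le Kx_i<l+1\}(Kx_i-l)^k,\qquad0\le k\le4m,\quad0\le l<K,\quad K\in\mathcal K_n.$$
There are $O(n^2)$ of them. Each has variance at most $CK/n$ and summands bounded by $K/n$. Let $E_n$ be the event that all are within $C\sqrt{\bar K\log n/n}$ of their means. For large $C$, Bernstein's inequality gives $P(E_n)\to1$. Taking $k=0$ gives (a).

On each cell, the $m$ active B-splines are rescaled copies of the same $m$ linearly independent polynomials, and every coordinate of $B$ is active on some cell. Hence the eigenvalues of $E\widehat\Gamma$ lie in $[\kappa,C]$. On $E_n$ the banded matrix $\widehat\Gamma-E\widehat\Gamma$ has uniformly vanishing entries, so the same holds for $\widehat\Gamma$. The decay of $\widehat\Gamma^{-1}$ gives (b). Next, $\sum_iw_{Ki}^2=(K/n)B(x)'\widehat\Gamma^{-1}B(x)$. The vector $B(x)$ has at most $m$ nonzero entries, which are nonnegative and sum to one. This gives (c).

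For (d), take any sequence of designs in $E_n$ and of $K\in\mathcal K_n$. Pass to a subsequence along which $Kx-\lfloor Kx\rfloor\to u$, and shift all indices by $\lfloor Kx\rfloor$. Write $K^jb_K(e_j)=\sum_l\beta_ld_l$, where
$$\beta=\widehat\Gamma^{-1}B(x),\qquad d=\frac Kn\sum_iB(x_i)(Kx_i-Kx)^j.$$
We have $|\beta_l|\le Ce^{-\kappa|l|}$ and $|d_l|\le C(1+|l|)^j$. For fixed $k$ and $l$, the definition of $E_n$ and the continuity of $f$ at $x$ give
$$\widehat\Gamma_{kl}\to f(x)\Gamma_{kl},\qquad d_l\to f(x)\int\varphi(v-l)(v-u)^jdv,$$
where $\Gamma_{kl}=\int\varphi(v-k)\varphi(v-l)dv$. The infinite matrix $\Gamma$ is boundedly invertible by the argument used for $E\widehat\Gamma$. Every coordinatewise limit point of $\beta$ is square summable and solves $f(x)\Gamma\beta=(\varphi(u-k))_k$, so it is unique. By dominated convergence,
$$K^jb_K(e_j)\to\int H(u,v)(v-u)^jdv,\qquad H(u,v)=\sum_{k,l}\varphi(u-k)(\Gamma^{-1})_{kl}\varphi(v-l).$$

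It remains to identify this limit. Put $\widehat\varphi(z)=\int\varphi(v)e^{-zv}dv=((1-e^{-z})/z)^m$. Then
$$\widehat\varphi(\pm(z+2\pi\mathrm ik))=\widehat\varphi(\pm z)\Big(\frac z{z+2\pi\mathrm ik}\Big)^m.$$
Poisson summation therefore gives, for small $z$,
$$\sum_k\varphi(u-k)e^{z(k-u)}=\widehat\varphi(z)\big(1+F_m(u,z)\big),\qquad\sum_l\Gamma_{kl}e^{zl}=e^{zk}\widehat\varphi(z)\widehat\varphi(-z)\big(1+F_{2m}(0,z)\big).$$
Also $\int\varphi(v-l)e^{zv}dv=e^{zl}\widehat\varphi(-z)$. The decay of $\Gamma^{-1}$ justifies combining these identities, and we obtain
$$\int H(u,v)e^{zv}dv=e^{zu}\,\frac{1+F_m(u,z)}{1+F_{2m}(0,z)}.\tag{A.1}$$
By (3.1), the limit is $\mu_j(u)$. Since $\mu_j$ is continuous and periodic, (d) follows. *Q.E.D.*

Summing over cells, (a) and (b) imply that for each fixed $p\ge0$,
$$\sum_i|w_K(t,x_i)|\,|x_i-t|^p\le CK^{-p}.\tag{A.2}$$

### A.2 Proof of Theorem 3.2

For later use, I allow the numerator of (3.1) to be $1+F_\nu$ with $2\le\nu\le m$. I prove part 1 at $N^*=2m+2\lfloor\nu/2\rfloor$ and part 2 for $\nu\le j<N^*$. The theorem is the case $\nu=m$, where $N^*=N$.

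Write $G=F_{2m}(0,z)$. The ratio equals $1+F_\nu-G-F_\nu G+O(z^{4m})$. With $z=2\pi\mathrm i\tau$,
$$\Big(\frac\tau{\tau+k}\Big)^\nu=\sum_{j\ge\nu}(-1)^{j-\nu}\binom{j-1}{\nu-1}\Big(\frac\tau k\Big)^j.$$
Let $A_j(u)=\sum_{k\ge1}k^{-j}\cos2\pi ku$ and $S_j(u)=\sum_{k\ge1}k^{-j}\sin2\pi ku$, and compare coefficients for $\nu\le j\le N^*$. For odd $j$, $\mu_j$ is a nonzero multiple of $S_j$. For even $j$,
$$\mu_j=(-1)^{j/2}\frac{2\,j!}{(2\pi)^j}\binom{j-1}{\nu-1}\psi_j,$$
where
$$\psi_j=(-1)^\nu A_j-\rho_j\zeta(j)-1\{j=2m+\nu\}\frac{2\zeta(2m)A_\nu}{\binom{j-1}{\nu-1}},\qquad\rho_j=\frac{\binom{j-1}{2m-1}}{\binom{j-1}{\nu-1}}=\prod_{l=\nu}^{2m-1}\frac{j-l}l.\tag{A.3}$$
The ratio $\rho_j$ is zero for $j<2m$, increases strictly thereafter, and equals one at $j=2m+\nu-1$.

*Part 1.* If $\nu$ is odd, then $\rho_{N^*}=1$ and
$$\psi_{N^*}(u)=-\sum_{k\ge1}k^{-N^*}(1+\cos2\pi ku)<0,$$
because the terms $k=1$ and $k=2$ cannot both vanish. If $\nu$ is even, then $\rho_{N^*}=2m/\nu\ge2$ and $\binom{N^*-1}{\nu-1}\ge5$. Hence
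$$\psi_{N^*}\le-\zeta(N^*)+\tfrac25\zeta(4)\zeta(2)<-1+0.72<0.$$

*Part 2.* For $x\ne1/2$, the set $U_x$ is symmetric and contains $0$, a point $u_1\in[1/4,2/5]$, and a point $u_2\in[1/3,1/2]$. This is clear for irrational $x$. For denominator $d\ge3$, take $u_2=\lfloor d/2\rfloor/d$. The point $u_1$ exists by inspection for $d=3,4,5,6$, and because $1/d<2/5-1/4$ for $d\ge7$.

For odd $j$ we have $j\ge3$, and $|\sin kt|\le k|\sin t|$ gives
$$S_j(u_1)=-S_j(-u_1)\ge(2-\zeta(2))\sin(4\pi/5)>0.$$

For even $j$, note that $A_2(u_2)=\pi^2(u_2^2-u_2+1/6)\le-\pi^2/18$, and that $A_j(u_2)\le-1/2+\zeta(4)-1$ for $j\ge4$. In both cases $A_j(u_2)<-0.41$. Now let $j\le N^*-2$.

- If $\nu$ is even, then $\rho_j<1$. So $\psi_j(0)=(1-\rho_j)\zeta(j)>0$, while $\psi_j(u_2)<-0.41$.
- If $\nu$ is odd, then $j\ge4$ and $\rho_j\le\rho_{2m+\nu-3}=\frac{(\nu-1)(\nu-2)}{(2m-1)(2m-2)}<\frac14$. So $\psi_j(0)<-1$, while $\psi_j(u_2)>0.41-\zeta(4)/4>0.13$.

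None of these bounds depends on $x$. *Q.E.D.*

### A.3 Proof of Theorem 4.1

Let $Z_K(t)=\sum_iw_K(t,x_i)\varepsilon_i$, so that $\widehat\theta_K-\theta_0=b_K(g_0)+Z_K(x)$.

**Lemma 2.** *Fix $p$ and $L$. On $E_n$, for large $n$ and all $g_0\in\Sigma(p,L)$,*
$$E\Big[\max_{K\in\mathcal K_n}\big(Z_K(x)^2+s_K^2\big)\,\Big|\,X\Big]\le C\bar K/n,$$
*where $C$ does not depend on $L$. Moreover, $s_K/\sigma_K\to1$ in conditional probability along any sequence of designs in $E_n$, of $K\in\mathcal K_n$, and of $g_0\in\Sigma(p,L)$.*

*Proof.* Consider a nonempty block $\mathcal B=\mathcal K_n\cap(J/2,J]$ with $J\le\bar K$. Write $w_K(t,x_i)$ as $-\int_{x_i}^\infty\partial_sw_K\,ds$ if $x_i\ge t$, and as $\int_{-\infty}^{x_i}\partial_sw_K\,ds$ otherwise. Lemma 1(b) gives
$$\max_{K\in\mathcal B}|Z_K(t)|\le C\frac{J^2}n\int e^{-\kappa J|t-s|}|W(t,s)|\,ds,$$
where $W(t,s)$ is the sum of the $\varepsilon_i$ with $x_i\in[t,s]$ when $s\ge t$, and with $x_i\in[s,t)$ when $s<t$. By Lemma 1(a), $E[W(t,s)^2|X]\le C(n/J)(1+J|t-s|)$. Minkowski's inequality then yields
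$$E\Big[\max_{K\in\mathcal B}Z_K(t)^2\,\Big|\,X\Big]\le CJ/n\qquad\text{for all }t\in[0,1].\tag{A.4}$$

The $i$th residual is $\varepsilon_i-Z_K(x_i)-r_{Ki}$, where $r_{Ki}$ is the conditional bias at $x_i$. Since constants are reproduced, (A.2) gives $|r_{Ki}|\le CL\underline K^{-(p\wedge1)}\to0$. For $K\in\mathcal B$ we have $|w_{Ki}|\le\bar w_i=C(J/n)e^{-\kappa J|x_i-x|}$, and $\sum_i\bar w_i^2\le CJ/n$. Once $|r_{Ki}|\le1$, these bounds and (A.4) give $E[\max_{\mathcal B}s_K^2|X]\le CJ/n$. Summing over $J=\bar K,\bar K/2,\dots$ proves the first claim.

The same bounds and the triangle inequality show that $s_K$ differs from $(\sum_iw_{Ki}^2\varepsilon_i^2)^{1/2}$ by $o_p(\sigma_K)$. The weights $w_{Ki}^2/\sigma_K^2$ have a bounded sum, and their maximum is $O(K/n)$. The weak law for independent uniformly integrable variables gives $\sum_iw_{Ki}^2\varepsilon_i^2/\sigma_K^2\xrightarrow{p}1$. *Q.E.D.*

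**Lemma 3.** *Let $g_0=g_n$ vary in a fixed Hölder ball. Suppose that, with probability approaching one, the biases $b_K(g_n)$, $K\in\mathcal K_n$, have a common sign and absolute values at least $D\bar K^{-q}$. Then*
$$P(\theta_0\in CI(c))\le\frac{C(1+c^2)\bar K^{2q+1}}{D^2n}+o(1).$$

*Proof.* On that event, coverage requires $\max_K(|Z_K(x)|+cs_K)\ge D\bar K^{-q}$. Apply Markov's inequality conditionally on $X$, using Lemma 2. *Q.E.D.*

*Proof of Theorem 4.1.* By Lemma 1(d) and Theorem 3.2.1, on $E_n$ and for large $n$ the biases $b_K(g_0)$ have a common sign and satisfy $|b_K(g_0)|\ge\kappa|a|K^{-N}$. Part 1 follows from Lemma 3.

For part 2, let $C_0\ge1$ bound $\sum_i|w_{Ki}|$. Let $J$ be the smallest element of $\mathcal K_n$ with $\sum_{K\le J}\lambda_K\ge1/(4C_0)$. The absolute bias of $\widehat\theta_\lambda$ is then at least $\kappa J^{-N}$.

The combined weights $w_i=\sum_K\lambda_Kw_{Ki}$ sum to one. Separating $K<J$ from $K\ge J$ and using Lemma 1(a) and (b),
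$$\sum_{|x_i-x|>M/J}|w_i|\le\tfrac14+Ce^{-\kappa M}\le\tfrac12$$
for a large constant $M$. The remaining weights sum to at least $1/2$, and there are at most $Cn/J$ of them. The Cauchy–Schwarz inequality gives $\sum_iw_i^2\ge\kappa J/n$. The conditional mean squared error is therefore at least $\kappa(J^{-2N}+J/n)$, which is bounded below by a constant times $n^{-2N/(2N+1)}$. *Q.E.D.*

### A.4 Proof of Theorem 4.2

For $m<q\le N$ and $R>1$, say that *Condition $S(q,R)$* holds if, for every nonzero $a=(a_m,\dots,a_{q-1})$, the function
$$\Psi_a(h,u)=\sum_{j=m}^{q-1}a_jh^j\mu_j(u)$$
takes both strictly positive and strictly negative values on $[1,R]\times U_x$.

**Lemma 4.** *If $S(q,R)$ holds and $\liminf\bar K/\underline K\ge R$, then the three conclusions of Theorem 4.2 hold with $(q,R)$ in place of $(N,R_m)$.*

*Proof.* By compactness there is $\delta>0$ such that $\max\Psi_a\ge\delta$ for every unit vector $a$. For any $\eta>0$, every sufficiently long run of consecutive integers has phases that are $\eta$-dense in $U_x$, and the required length does not depend on where the run starts. Hence the points $(\bar K/K,\ Kx\bmod1)$ with $K\in\mathcal K_n\cap[\bar K/R,\bar K]$ become dense in $[1,R]\times U_x$.

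For these $K$, put $V_K=(\bar K^jb_K(e_j))_{j=m}^{q-1}$. By Lemma 1(d), on $E_n$ and for large $n$ we have $\max_Ka'V_K\ge\delta/2$ for every unit vector $a$. No hyperplane therefore separates zero from the convex hull of the $V_K$. Carathéodory's theorem gives part 1.

Expand $g_0\in\Sigma(p,L)$ at $x$ into a polynomial of degree below $q$ and a remainder bounded by $L|t-x|^{p\wedge q}$. By part 1, the polynomial contributes no bias to $\widehat\theta_\lambda$. By (A.2), the remainder contributes $O(\bar K^{-(p\wedge q)})$. The conditional standard deviation is at most $\bar\sigma=\sum_K\lambda_K\sigma_K$, which is of exact order $\sqrt{\bar K/n}$. This proves part 2.

For part 3, take any sequence of designs in $E_n$ and of functions in $\Sigma(p,L)$. The bias is $o(\bar\sigma)$. The support of $\lambda$ has bounded size, so Lemma 2 gives $\sum_K\lambda_Ks_K/\bar\sigma\xrightarrow{p}1$. The variable $\sum_K\lambda_KZ_K(x)/\bar\sigma$ is a weighted sum of the errors, with variance at most one and maximal weight $O(\sqrt{\bar K/n})$. By Lindeberg's theorem, every subsequence has a further subsequence along which it converges to $N(0,\tau^2)$ with $0\le\tau\le1$. This gives (2.1) and the claim about length. *Q.E.D.*

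*Proof of Theorem 4.2.* It remains to verify $S(N,R_m)$ with $R_m$ independent of $x\ne1/2$. Put
$$d=N-m,\qquad D=\frac{2d}{\kappa_m}\max_{m\le j<N}\|\mu_j\|_\infty,\qquad R_m=D^{d(d-1)}.$$
Fix $a\ne0$, and consider $h=D^{2k}$ for $k=0,\dots,\binom d2$. For each pair of nonzero coefficients, the ratio $|a_j|h^j/(|a_l|h^l)$ moves monotonically, by a factor of at least $D^2$ at each step. It therefore lies in $(1/D,D)$ for at most one $k$.

There are at most $\binom d2$ pairs. So for some such $h$, one term $|a_j|h^j$ is at least $D$ times each of the others. By Theorem 3.2.2, choose $u\in U_x$ with $a_j\mu_j(u)\ge\kappa_m|a_j|$. Then $\Psi_a(h,u)\ge\kappa_m|a_j|h^j/2>0$. Applying this to $-a$ gives a negative value. *Q.E.D.*

### A.5 Proof of Corollary 4.1

Sufficiency follows from Theorem 4.2.3 and $CI_\lambda(c)\subset CI(c)$. For necessity, suppose that $\bar K^{2(p\wedge N)+1}/n$ is bounded along a subsequence. If $p\ge N$, apply Theorem 4.1.1 with $a$ large.

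If $p<N$, use the usual bump function. Let $\chi$ be smooth and supported on $[-1,1]$, with $\chi(0)=1$, and put
$$g_n(t)=-a\bar K^{-p}\chi\big(\bar K(t-x)/\eta\big).\tag{A.5}$$
For fixed $a,\eta>0$, these functions lie in one ball $\Sigma(p,L)$. With probability approaching one, at most $C\eta n/\bar K$ design points fall in the support of $g_n$. Since $|w_{Ki}|\le C\bar K/n$, we get $b_K(g_n)\ge a\bar K^{-p}(1-C\eta)$ for all $K\in\mathcal K_n$. Choose $\eta$ small and then $a$ large. Lemma 3 contradicts (2.1). This argument shows that $\bar K^{2p+1}/n\to\infty$ is necessary for every $p$ and every range. *Q.E.D.*

### A.6 Proof of Theorem 5.1

Here $U_x$ is the whole circle. I first record two reductions.

*(I) If some $\Psi=\sum_{j=m}^{2m}a_jh^j\mu_j(u)$ is strictly positive on $[1,R]\times U_x$, then the order is $2m$.*

By (A.3) and the formula for odd $j$, the functions $\mu_m,\dots,\mu_{2m-1}$ are nonzero multiples of the periodic Bernoulli polynomials of those degrees. They are linearly independent and integrate to zero. Thus $S(2m,R)$ holds for every $R>1$. Lemma 4 gives sufficiency in (2.2), and also the first assertion of part 1.

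For necessity when $p\ge2m$, take $g_n=a\sum_ja_j\bar K^{j-2m}e_j$ with $a>0$. These polynomials have bounded coefficients. Lemma 1(d) and the uniform continuity of $\Psi$ give
$$b_K(g_n)=a\bar K^{-2m}\{\Psi(\bar K/K,Kx)+o(1)\}\ge\kappa a\bar K^{-2m}$$
on $E_n$, for all $K\in\mathcal K_n$. Apply Lemma 3 with $a$ large. When $p<2m$, use (A.5).

*(II) If no nonzero combination of the $h^j\mu_j$ with $j$ even and $m\le j<N$ is nonnegative on $[1,R]\times U_x$, then the order is $N$.*

Suppose that $\Psi_a\ge0$, with $q=N$. Averaging over $u$ and $-u$ removes the odd terms, so the even coefficients vanish. What remains is odd in $u$ and nonnegative, hence zero. Its terms have different powers of $h$, so $a=0$. Thus $S(N,R)$ holds, and Lemma 4 and the necessity argument of A.5 apply.

*Parts 2 and 3.* For $m=2$ and $m=3$, the even indices in $[m,N)$ are $2m-2$ and $2m$. Below I choose nonzero multiples $P$ of $\mu_{2m-2}$ and $Q$ of $\mu_{2m}$ such that $P$ changes sign, $Q>0$ where $P=0$, and
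$$0<\gamma_-=\sup_{P<0}Q/P<\gamma_+=\inf_{P>0}Q/P.$$
In a nonzero nonnegative combination, the coefficient of $Q$ must be positive. Up to a positive factor, the combination is then $h^2Q-\gamma P$. It is nonnegative on $[1,R]\times U_x$ exactly when $R^2\gamma_-\le\gamma\le\gamma_+$, and it is strictly positive if both inequalities are strict. By (I) and (II), the order is $2m$ when $R^2<\gamma_+/\gamma_-$, and $N$ when $R^2>\gamma_+/\gamma_-$.

Put $\xi=u(1-u)\in[0,1/4]$ for $u\in[0,1]$. The Fourier series of the Bernoulli polynomials give
$$A_2=\pi^2\Big(\frac16-\xi\Big),\qquad A_4=\frac{\pi^4}3\Big(\frac1{30}-\xi^2\Big),\qquad A_6=\frac{2\pi^6}{45}\Big(\frac1{42}-\frac{\xi^2}2-\xi^3\Big).$$

For $m=2$ we have $\psi_2=A_2$ and $\psi_4=A_4-\zeta(4)/3$. Take
$$P=\xi-\frac16\in\Big[-\frac16,\frac1{12}\Big],\qquad Q=\xi^2-\frac1{45}=P^2+\frac P3+\frac1{180}.$$
The relevant extrema of $Q/P$ occur at $P=\pm1/\sqrt{180}$, and both points are in range. Hence $\gamma_\pm=(1\pm1/\sqrt5)/3$ and $\gamma_+/\gamma_-=\big((1+\sqrt5)/2\big)^2$.

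For $m=3$ we have $\psi_4=-A_4$ and $\psi_6=-A_6-\zeta(6)/10$. Take
$$P=\frac1{30}-\xi^2,\qquad Q=\frac{11}{420}-\frac{\xi^2}2-\xi^3=\frac{11}{14}P+\xi^2\Big(\frac27-\xi\Big).$$
Then $\gamma_+=11/14$, attained at $\xi=0$. Where $P<0$, both $\xi^2/(\xi^2-1/30)$ and $2/7-\xi$ are positive and decreasing, so $Q/P$ is largest at $\xi=1/4$. This gives $\gamma_-=139/196$ and $\gamma_+/\gamma_-=154/139$.

*Part 1.* The first assertion was proved under (I), and the case $m=2$ of the second is in part 2. For $m\ge3$, (A.3) gives
$$\psi_{2m-2}-\psi_{2m}\ge\binom{2m-1}{m-1}^{-1}-\sum_{k\ge2}\frac{k^2-1}{k^{2m}}\ge4^{3-m}\Big\{\frac1{10}-\zeta(4)+\zeta(6)\Big\}>0.$$
Here I used $\binom{2m-1}{m-1}\le10\cdot4^{m-3}$ and $\zeta(4)-\zeta(6)<0.065$. By continuity, $h^{2m-2}\psi_{2m-2}-h^{2m}\psi_{2m}$ is positive for all $u$ and all $h$ in some interval $[1,R_m']$ with $R_m'>1$. Apply (I).

*Part 4.* Suppose that $\sum_{k=0}^3a_{4+2k}h^{4+2k}\mu_{4+2k}(u)\ge0$ on $[1,R]\times U_x$. For $j=4,6,8,10$ we have $\rho_j=0,0,1/35,3/7$. By (A.3), $\mu_j(0)\ne0$ and
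$$-\frac{\mu_j(1/2)}{\mu_j(0)}=\frac{1-2^{1-j}+\rho_j}{1-\rho_j}.$$
These four ratios are $(\ell_0,\ell_1,\ell_2,\ell_3)=\big(\frac78,\frac{31}{32},\frac{4573}{4352},\frac{5113}{2048}\big)$. Put $p_k=a_{4+2k}\mu_{4+2k}(0)$. Evaluating at $u=0$ and $u=1/2$ shows that, for $t\in[1,R^2]$,
$$T(t)=\sum_{k=0}^3p_kt^k\ge0,\qquad\widetilde T(t)=\sum_{k=0}^3\ell_kp_kt^k\le0.$$
Consequently,
$$0\ge\frac87\Big\{\frac45\widetilde T(1)+\frac15\widetilde T(3)\Big\}=\sum_{k=0}^3p_kM_k,\qquad(M_0,\dots,M_3)=(1,\ 1.55,\ 3.1223\ldots,\ 17.6900\ldots).$$
Regarded as moments, these numbers have variance $v_2=0.7198\ldots>0$ and third central moment $v_3=10.619\ldots$. They are therefore the moments of a two-point distribution whose atoms are $1.55$ plus the roots of $t^2-(v_3/v_2)t-v_2$. The atoms are $1.50\ldots$ and $16.35\ldots$, and both are interior to $[1,R^2]$ because $R^2\ge16.81$.

The expectation of $T$ under this distribution is nonpositive. So $T$ vanishes at both atoms, and both zeros are double. A cubic with this property is identically zero. Apply (II). *Q.E.D.*

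### A.7 Proof of Theorem 6.1

Now $b_K(g)=\sum_iw_{Ki}g(x_i)-g^{(r)}(x)$. In Lemma 1, replace $B(x)$ by $B^{(r)}(x)=K^r(\varphi^{(r)}(Kx-k))_k$. The norm of $(\varphi^{(r)}(u-k))_k$ is continuous and periodic in $u$. It never vanishes, because splines reproduce $t^r$. Thus the bounds on the weights gain a factor $K^r$, and $\sigma_K^2$ is of exact order $K^{2r+1}/n$.

The residuals are unchanged. The proof of Lemma 2 therefore gives the bound $C\bar K^{2r+1}/n$ and the consistency of $s_K$. Lemma 3 holds with $D\bar K^{r-q}$ in its hypothesis and with the same conclusion.

Let $\nu=m-r\ge2$. Differentiating (A.1) $r$ times in $u$ leaves an absolutely convergent series and gives
$$\int\partial_u^rH(u,v)e^{z(v-u)}dv=z^r\,\frac{1+F_\nu(u,z)}{1+F_{2m}(0,z)}.$$
Take $\mu_j$ and $N^*$ as in A.2 for this $\nu$, and note that $N_r=r+N^*\le3m$. The proof of Lemma 1(d) shows that, uniformly on $E_n$ and in $K\in\mathcal K_n$,
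$$K^jb_K(e_{r+j})=\frac{(r+j)!}{j!}\mu_j(Kx)+o(1),\qquad\nu\le j\le N^*.$$

By A.2, $\mu_{N^*}$ has no zero. The biases of $e_{N_r}$ thus have a common sign and size at least $\kappa\bar K^{r-N_r}$, and Lemma 3 gives the lower bound.

Also by A.2, each $\mu_j$ with $\nu\le j<N^*$ takes both signs on $U_x$, with bounds uniform in $x\ne1/2$. The argument of A.4, applied to these indices, gives convex weights that remove the bias of all polynomials of degree below $N_r$. The remaining bias is $O(\bar K^{r-(p\wedge N_r)})$, while $\bar\sigma$ is of exact order $\bar K^r\sqrt{\bar K/n}$. Sufficiency follows as in Lemma 4.

Necessity for $p\ge N_r$ is the lower bound just proved. For $r<p<N_r$, use (A.5) with $\chi^{(r)}(0)=1$. Then $b_K(g_n)\ge a\bar K^{r-p}(\eta^{-r}-C\eta)$ for all $K\in\mathcal K_n$ with probability approaching one, and Lemma 3 applies. *Q.E.D.*
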